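# A note on uniform convergence rates for power series estimators: typical degrees and best degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing uniform error bounds for power series estimators guard against the worst regression function at each degree. This note fixes the function and lets the degree vary. Suppose that $r$ regressors have a density on a cube that is bounded away from zero and infinity, and that the regression function has Hölder smoothness $s$. The bias bound of Newey and de Jong at degree $m$ is $m^{r-s}$. I show that for most degrees it can be replaced by $m^{1/4-s}$ if $r=1$, and by $m^{r-1-s}$ up to logarithms if $r\ge2$. When these bounds tend to zero and the conditional variance is bounded, a simple choice of degree improves the uniform convergence rate by a power of the sample size. For tensor-product power series, no choice of degree, even by an oracle, gives better exponents over this class of densities.

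JEL classification codes: C14; C21.

Keywords and phrases: series estimation, uniform convergence, choice of degree, orthogonal polynomials.

## 1 Introduction

De Jong (2002) sharpened the uniform convergence rates of Newey (1997). One of his bounds contains the distance between the best $L_2$ approximation and the best uniform approximation of the regression function. He raised the possibility that this term is asymptotically relevant for series estimators in general.

Later work controls the term by the Lebesgue constant, the uniform operator norm of the least squares projection. For densities bounded away from zero and infinity, this gives the optimal rate of Stone (1982) for splines and wavelets; see Huang (2003), Belloni et al. (2015), and Chen and Christensen (2015). For power series of degree $m$ in one uniformly distributed regressor, the Lebesgue constant is already of order $m^{1/2}$. Maran and Szepesvári (2026) give recent bounds of this kind, and a function for which the bias diverges along a subsequence of degrees. Peng (2026) shows that tuning the dimension and a ridge penalty does not make the Legendre series estimator optimal.

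A function that is bad for one degree need not be bad for the next, and in applications it is the degree that one gets to choose. So, for a fixed distribution of the data, at how many degrees can de Jong's term be large? I show that the worst case is rare, and I determine the exponent that governs both the typical degree and the best degree.

The upper bound builds on an idea of Freud (1952), who combined the Christoffel–Darboux formula with Bessel's inequality to average the errors of partial sums at a fixed point. Here the supremum over points is taken before the average, and this changes the order of magnitude. The lower bound is related to the work of Rakhmanov (1979) and Denisov (2016) on Steklov's problem. Denisov used fractional powers of analytic functions to construct weights, bounded above and below, for which the orthonormal polynomial of a prescribed degree is nearly as large as possible. I also use fractional powers, but need one density and one regression function that spoil all large degrees.

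## 2 Definitions and main results

Let $g_0(x)=E(y|x)$ and $|g|_0=\sup_{x\in\mathcal X}|g(x)|$. Let $V_m$ be the space of polynomials of degree at most $m$ in each of the $r$ coordinates. Its dimension is $K=(m+1)^r$. The least squares estimator over $V_m$ is $\hat g_m$, and $\Pi_m$ is the orthogonal projection on $V_m$ under the distribution of $x$. Put $R_m=g_0-\Pi_mg_0$. De Jong's term $|(\tilde\beta-\beta)'p^K|_0$ differs from $|R_m|_0$ by at most the uniform approximation error.

**Assumption 1** *The $(y_i,x_i)$, $i\le n$, are i.i.d., with bounded conditional variance of $y$ given $x$.*

**Assumption 2** *$\mathcal X=[-1,1]^r$, and $x$ has a density $f$ with $1/T\le f\le T$ for some finite $T$.*

**Assumption 3** *$g_0$ is Hölder of order $s>0$: writing $s=j+\sigma$ with $j$ an integer and $0<\sigma\le1$, its derivatives of order $j$ are $\sigma$-Hölder.*

De Jong does not bound $f$ from above. On the other hand, his fourth moment condition is not needed here. Under Assumption 3, Jackson's theorem gives $\inf_{q\in V_m}|g_0-q|_0=O(m^{-s})$. Define

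$$\kappa=\begin{cases}1/4,&r=1,\\ r-1,&r\ge2,\end{cases}\qquad 
\lambda_N=\begin{cases}N^{1/4},&r=1,\\ N^{r-1}(\log N)^{1+r/2},&r\ge2.\end{cases}\tag{1}$$

**Theorem 1** *Under Assumption 2 there is a constant $C=C(r,T)$ such that, for all $N\ge2$ and all bounded measurable $e$,*

$$\frac1N\sum_{m=N}^{2N-1}|\Pi_me|_0\le C\lambda_N|e|_0.\tag{2}$$

*If Assumption 3 also holds, then $N^{-1}\sum_{m=N}^{2N-1}|R_m|_0=O(\lambda_NN^{-s})$.*

**Theorem 2** *For every $r\ge1$, $s>0$ and $\epsilon>0$, there are $f$ and $g_0$ satisfying Assumptions 2 and 3 such that*

$$|R_m|_0\ge m^{\kappa-s-\epsilon}\quad\text{for all sufficiently large }m.\tag{3}$$

Hence, under Assumptions 2 and 3, some subsequence of $\Pi_mg_0$ converges uniformly to $g_0$ if $s>\kappa$, whereas $|\Pi_mg_0|_0\to\infty$ is possible if $s<\kappa$. In Theorem 2, $T$ depends on $\epsilon$. The exponent is sharp for the class in Assumption 2, and I do not claim that it is sharp for a given $T$.

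Theorem 1 cannot be obtained from Lebesgue constants. Products of the weights in Lemma 6 below have Lebesgue constant at least $m^{r-\epsilon}$ at any prescribed large degree, with $T$ independent of $m$. For $r=1$, the factor in (2) is smaller even than the Lebesgue constant of the uniform density.

Informally, the exponent $1/4$ arises as follows. A disturbance of the density on an interior interval of length $\ell$ can magnify the approximation error by nearly $(m\ell)^{1/2}$, for about $1/\ell$ consecutive degrees. There is room for $1/\ell$ such intervals, so spoiling $m$ degrees requires $\ell\le m^{-1/2}$.

## 3 Choosing the degree

Given $N$, let $\bar g=N^{-1}\sum_{m=N}^{2N-1}\hat g_m$, and let $\hat m$ minimize $|\hat g_m-\bar g|_0$ over $N\le m<2N$. For $s>\kappa$ define

$$\rho=\frac{s-\kappa}{2(s+r-\kappa)}.\tag{4}$$

**Theorem 3** *If Assumptions 1, 2 and 3 hold, $N\to\infty$, and $N^{2r}=O(n^{1-c})$ for some $c>0$, then*

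$$|\hat g_{\hat m}-g_0|_0=O_P\big(\lambda_NN^{-s}+N^r(\log N)^{r/2}n^{-1/2}\big).\tag{5}$$

*The same holds if $\hat m$ is drawn uniformly from $\{N,\dots,2N-1\}$, independently of the data. If $s>\kappa$ and $N\asymp n^{1/(2(s+r-\kappa))}$, the bound is $n^{-\rho}$ times a power of $\log n$.*

Balancing the terms of de Jong's Theorem 3 gives the exponent $(s-r)/(2s)$. The exponent $\rho$ is this expression with $s$ replaced by $s+3/4$ if $r=1$, and by $s+1$ if $r\ge2$. For example, if $r=s=1$ the earlier bound does not give consistency, while $\rho=3/14$.

Theorems 1 and 3 also hold, with the same proofs, for polynomials of total degree at most $m$.

## 4 The best degree

No rule for choosing the degree guarantees a larger exponent, even if it uses knowledge of $g_0$.

**Theorem 4** *Let $s>\kappa$ and $\epsilon>0$. There are $f$ and $g_0$ satisfying Assumptions 2 and 3 such that, if the errors $y_i-g_0(x_i)$ are i.i.d. standard normal and independent of the i.i.d. regressors,*

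$$P\Big(\min_{m:\,(m+1)^r\le n}|\hat g_m-g_0|_0\ge n^{-\rho-\epsilon}\Big)\to1.\tag{6}$$

The theorem concerns least squares fits. It does not restrict averages of fits such as $\bar g$, which go back to de la Vallée Poussin and are studied by Maran and Szepesvári (2026). For $r\ge2$, I have not proved Theorems 2 and 4 for total degree.

## 5 Mathematical proofs

Below, $c$ and $C$ are positive constants that never depend on $m$, $k$, $N$ or $n$, and $\operatorname{Av}$ denotes the average over $N\le m<2N$. Multiplying $f$ by a constant does not change $\Pi_m$, so the densities that I construct are left unnormalized. Seven lemmas come first, followed by the proofs of the theorems.

For the upper bound, put $x_j=\cos\theta_j$ and give the torus $[-\pi,\pi)^r$ the probability measure
$$d\mu=2^{-r}f(x)\prod_j|\sin\theta_j|\,d\theta .$$
Let $\mathcal T_m$ be the span of the $e^{ik'\theta}$ with $\max_j|k_j|\le m$; for total degree, use $\sum_j|k_j|\le m$. Let $S_m$ be the projection on $\mathcal T_m$ in $L_2(\mu)$, whose norm is $\|\cdot\|_\mu$. Since $S_m$ commutes with changes of sign of the coordinates, it agrees with $\Pi_m$ on functions of $x$.

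Put $\Delta_m=S_{m+1}-S_{m-1}$. Let $a_m(\theta)^2$ be the sum of the squared moduli of an orthonormal basis of its range, and let $\omega(\theta)=\prod_j(|\sin\theta_j|+1/N)$.

A nonnegative trigonometric polynomial $A$ of degree $O(N)$ has $O(N^r)$ Fourier coefficients, each bounded by its mean. Hence

$$\sup A\le CN^r\int A\,d\theta.\tag{7}$$

**Lemma 1** *Under Assumption 2:*

*(i) $|q(\theta)|^2\le CN^r\omega(\theta)^{-1}\|q\|_\mu^2$ for all $q\in\mathcal T_{3N}$.*

*(ii) $\operatorname{Av}\sup_\theta a_m(\theta)^2\le CN^{2r-1}(\log N)^r$.*

*(iii) There are numbers $\gamma_m$ with $a_m(\theta)^2\le\gamma_m^2N^r/\omega(\theta)$ for all $\theta$, where $\operatorname{Av}\gamma_m^2\le C$ for every $r$, and $\operatorname{Av}\gamma_m^2\le CN^{-1/2}$ for $r=1$.*

**Proof of Lemma 1:**

In one variable, the functions $P_j(\cos\theta)$ and $\sin\theta\,P^{(1,1)}_{j-1}(\cos\theta)$ form an orthogonal basis for the weight $|\sin\theta|$. After normalization their squares are at most $C\min(j+1,1/|\sin\theta|)$; see Szegő (1975), Theorem 7.32.2. Taking products and using Cauchy–Schwarz and $f\ge1/T$ gives (i).

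By (i), $\sum_{m=N}^{2N-1}a_m^2\le CN^r/\omega$. This gives (ii), by (7) and $\int\omega^{-1}d\theta\le C(\log N)^r$. It also gives (iii) with constant $\gamma_m$.

Now let $r=1$, and let $\phi_j$ be the orthonormal polynomials in $z=e^{i\theta}$ for $\mu$. As $z^m\mathcal T_m$ is the space of polynomials of degree at most $2m$, we have $a_m^2=\sum_{j=2m-1}^{2m+2}|\phi_j|^2$. Szegő's recursion and Szegő's theorem (Simon (2005), Chapters 1 and 2) state that, with $|\phi_j^*|=|\phi_j|$ on the circle,

$$(1-|\alpha_j|^2)^{1/2}\phi_{j+1}=z\phi_j-\bar\alpha_j\phi_j^*,\qquad \prod_j(1-|\alpha_j|^2)=\exp\int\log(2\pi\mu')\frac{d\theta}{2\pi}.$$

Therefore $|\phi_{j+1}|\ge(1-|\alpha_j|)|\phi_j|$ and $\sum_j|\alpha_j|^2\le C$.

Let $L=\lceil N^{1/2}\rceil$ and $\sigma_j^2=\sum_{l=j}^{j+L-1}|\alpha_l|^2$. By Cauchy–Schwarz, $|\phi_{j+l}|\ge|\phi_j|/2$ for $0\le l\le\min(L,1/(4\sigma_j^2))$. For $j\le4N$ it follows that

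$$|\phi_j|^2\le(4/L+16\sigma_j^2)\sum_{l\le6N}|\phi_l|^2\le C(1/L+\sigma_j^2)N/\omega.$$

Take $\gamma_m^2=C\sum_{j=2m-1}^{2m+2}(1/L+\sigma_j^2)$. Since $\sum_j\sigma_j^2\le CL$, we get $\operatorname{Av}\gamma_m^2\le C(1/L+L/N)$. ∎

**Lemma 2** *For $u\in L_2(\mu)$ and fixed $\theta$ and $j$, let $\tilde u(\tau)=(e^{i\tau_j}-e^{i\theta_j})u(\tau)$. Then $|S_m\tilde u(\theta)|\le2a_m(\theta)\|\Delta_mu\|_\mu$.*

**Proof of Lemma 2:**

This is a form of the Christoffel–Darboux formula. Let $M$ be multiplication by $e^{i\tau_j}$, and let $A=S_mM-MS_m$. Then $S_m\tilde u(\theta)=Au(\theta)$, and $A=S_mM(I-S_m)-(I-S_m)MS_m$. Both $M$ and its adjoint map $\mathcal T_l$ into $\mathcal T_{l+1}$ for every $l$, so $A=\Delta_mA\Delta_m$. Now use $\|A\|\le2$ and Cauchy–Schwarz. ∎

The next four lemmas serve the lower bound. For $|\psi|<\pi/4$ define

$$W_\psi(y)=\frac{\cos2\psi}{1+2\sin2\psi\sin2y+\sin^22\psi},\qquad H_\psi(y,\delta)=W_\psi(y)\cos(y+\delta-\psi)-\cos(y+\delta+\psi).$$

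Note that $W_0=1$ and $H_0=0$.

**Lemma 3** *Uniformly in $|\psi|\le\psi_0<\pi/4$, we have $c\le W_\psi\le C$ and $|H_\psi(y,\delta)-H_\psi(y,0)|\le C|\psi\delta|$. The Fourier coefficients of $H_\psi(\cdot,0)$ of index $|j|\le2$ vanish.*

**Proof of Lemma 3:**

The bounds on $W_\psi$ are clear. The bound on $H$ holds because $H$ is smooth, periodic in $y$ and $\delta$, and zero at $\psi=0$. The function $\cos(2\psi)W_\psi$ is the Poisson kernel $1+2\operatorname{Re}\sum_{j\ge1}(i\sin2\psi)^je^{2ijy}$. So $H_\psi(\cdot,0)$ has only odd frequencies, and twice its coefficient of $e^{iy}$ is
$$(e^{-i\psi}+ie^{i\psi}\sin2\psi)/\cos2\psi-e^{i\psi}=0.\qquad ∎$$

In Lemmas 4 to 6, $r=1$, $K=m+1$, $g$ is continuous, and $R=g-\Pi_mg$. Given $\theta_0$, regard functions of $x=\cos(\theta_0+t)$ as $2\pi$-periodic functions of $t$, and put $\tilde f(t)=f(x)\operatorname{sign}\sin(\theta_0+t)$. Integrals in $t$ are over $[-\pi,\pi]$. We have

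$$g-R\ \text{ has only frequencies }|j|<K,\qquad \tilde fR\ \text{ has only frequencies }|j|>K.\tag{8}$$

The second statement holds because $\tilde fR$ is odd in $\theta=\theta_0+t$, and $\sin j\theta/\sin\theta\in V_m$ for $1\le j\le K$.

Fix an even Schwartz function $\Phi$ whose Fourier transform equals one on $[-2,2]$ and is supported in $(-3,3)$. Put $\Phi_k(t)=k\Phi(kt)$.

**Lemma 4** *Let $k$ be an integer with $k\le K\le2k$. Let $G$ be periodic and integrable, with no negative frequencies, and for a real $y_0$ put*
$$q_-=\operatorname{Re}\big(\bar Ge^{i(Kt+y_0)}\big),\qquad q_+=\operatorname{Re}\big(Ge^{i(Kt+y_0)}\big).$$
*Let $U(t,y)$ be $2\pi$-periodic in both arguments, with $\sup_y|U|$ integrable and with no frequencies $|j|\le2$ in $y$. Put $u(t)=U(t,kt)$, $Z=\tilde fq_--q_+-u$, and*
$$\Omega=\sup_{|\tau|\le1/k}\int\Big(|G(t+\tau)-G(t)|+\sup_y|U(t+\tau,y)-U(t,y)|\Big)dt.$$
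*Then*

$$\Big|\int q_+g\Big|\le C\Omega|R|_0+\int|ZR|+\int|u|\,|g-\Phi_k*g|.\tag{9}$$

**Proof of Lemma 4:**

For an arbitrary shift $\tau$, the integral defining $\Omega$ is at most $(1+k|\tau|)\Omega$. So $G*\Phi_{K/2}$ is within $C\Omega$ of $G$ in $L_1$. Its frequencies lie in $[0,3K/2]$, so substituting it for $G$ turns $q_-$ into a trigonometric polynomial of degree at most $K$. By (8), $|\int\tilde fq_-R|\le C\Omega|R|_0$.

Next, $q_+$ has only frequencies $|j|\ge K$, so $\int q_+R=\int q_+g$ by (8).

Finally, the condition on the frequencies of $U$ gives
$$\Phi_k*u(t)=\int_{\mathbb R}\Phi_k(\tau)\big[U(t-\tau,k(t-\tau))-U(t,k(t-\tau))\big]d\tau,$$
whose $L_1$ norm is at most $C\Omega$. By (8), $R-\Phi_k*R=g-\Phi_k*g$. Thus $\int uR=\int(\Phi_k*u)R+\int u(g-\Phi_k*g)$. Integrating $q_+=\tilde fq_--u-Z$ against $R$ gives (9). ∎

I will take $G(t)=\Gamma(\tan(t/2)/\ell)$, where $\Gamma$ is analytic in the upper half-plane and bounded there by a finite sum of terms $C|z-b|^{-\gamma}$, with $b$ real and $0<\gamma<1$. As a function of $e^{it}$, such a $G$ belongs to the Hardy space $H^1$ of the disc, and so has no negative frequencies. All powers below are principal branches.

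Fix a smooth nonzero function $\nu$ supported in $(1,2)$, with $0\le\nu\le1$. For $1/k\le\ell\le1$, the decay of the Fourier coefficients of the periodic wave packet $w(t)=\nu(t/\ell)\cos(kt+y_0)$ gives

$$\sup|w-\Phi_k*w|\le C_B(k\ell)^{-B}\quad\text{for every }B.\tag{10}$$

**Lemma 5** *Let $1/T\le f\le T$, with $f=1$ outside disjoint intervals $I_j\subset[-1/2,1/2]$. Suppose that*
$$\sigma=\sup_j\sum_{l\ne j}|I_l|/\operatorname{dist}(I_l,I_j)$$
*is smaller than a suitable positive constant depending only on $T$. If $g$ is Hölder of order $s$ and $m\ge2$, then*
$$Y:=\sup_j\Big(|I_j|^{-1}\int_{I_j}R^2dx\Big)^{1/2}\le Cm^{-s}\log m.$$

**Proof of Lemma 5:**

Let $\Pi^0$ be the projection on $V_m$ for Lebesgue measure. By the bound on Legendre polynomials used in Lemma 1 and the Christoffel–Darboux formula, its kernel is at most $C\min(m,|x-y|^{-1})(1-y^2)^{-1/4}$ in absolute value for $|x|\le1/2$. Hence $|g-\Pi^0g|\le Cm^{-s}\log m$ on $[-1/2,1/2]$.

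Let $v=f-1$. From $\Pi^0(fR)=0$ and $g-R\in V_m$ we get $R=g-\Pi^0g-\Pi^0(vR)$. Fix $j$, and put $q=\Pi^0(v1_{I_j}R)$ and $F=R+q$. On $I_j$,
$$|F|\le Cm^{-s}\log m+C_T\sigma Y.$$
Also $\int q^2=\int_{I_j}v(F-q)q$, that is, $\int(1+v1_{I_j})q^2=\int_{I_j}vFq$. Therefore $\|q\|_{L_2}\le C_T\|F\|_{L_2(I_j)}$, and so $\|R\|_{L_2(I_j)}\le C_T\|F\|_{L_2(I_j)}$.

It follows that $Y\le Cm^{-s}\log m+C_T\sigma Y$. Since $Y\le|R|_0<\infty$, the last term can be absorbed. ∎

**Lemma 6** *Fix $0<\eta<1/8$. For each large integer $k$ there are a weight $c\le f_k\le C$ and a smooth function $e_k$ on $[-1,1]$, with $|e_k|_0\le1$ and $|e_k^{(j)}|_0\le C_jk^{j(1+3\eta)}$, such that the projections for $f_k$ satisfy*
$$|\Pi_me_k|_0\ge ck^{1-4\eta}\quad\text{whenever }k\le m+1\le k+k^\eta.$$

**Proof of Lemma 6:**

Take $\theta_0=0$, $y_0=\pi/4$, $\ell=k^{-3\eta}$ and $\Gamma(z)=z^{-\eta}(z+i)^{\eta-1/2}$. On $(0,\pi)$, both $|G|$ and $\psi=\arg G$ are monotone, and
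$$|\psi(t)|\le\min(\pi/4-\eta\pi/2,\ \ell/t).$$
Moreover $G(-t)=-i\overline{G(t)}$, so $q_-$ is odd and $q_+$ is even. For $0<t<\pi$ define

$$f_k(\cos t)=W_{\psi(t)}(kt+\pi/4),\qquad e_k(\cos t)=\nu(t/\ell)\cos(kt+\pi/4),$$
$$U(t,y)=U(-t,-y)=|G(t)|H_{\psi(t)}(y+\pi/4,0).$$

Each $x$-derivative of $e_k$ costs a factor $O(k/\ell)$, as required.

Apply Lemma 4 with $g=e_k$. The function $Z$ is even, and $\tilde fq_--q_+=|G|H_\psi(kt+\pi/4,(K-k)t)$ for $t>0$. Lemma 3 gives
$$|Z|\le C(K-k)\ell|G|\le Ck^{-2\eta}|G|.$$

We have $\int_{|t|<3/k}|G|\le C(k\ell)^\eta/k$. On $|t|>1/k$, the variation of $G$, and that of $U$ in the supremum norm over $y$, are $O((k\ell)^\eta)$. Thus $\Omega\le C(k\ell)^\eta/k$.

Because $\Pi_m$ is an orthogonal projection, $\int R^2|\sin t|\le C\int e_k^2|\sin t|\le C\ell^2$. With $z=\tan(t/2)/\ell$ we have $dt/\sin t=dz/z$, so $\int_{|t|>1/k}|G|^2/|\sin t|\le C(k\ell)^{2\eta}$. Splitting at $|t|=1/k$ and using Cauchy–Schwarz,
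$$\int|ZR|\le C(k\ell)^\eta k^{-1}|R|_0+Ck^{-\eta}\ell.$$

The last term of (9) is $o(\ell)$ by (10). Finally, integrating the term of frequency $K+k$ by parts,
$$\int q_+e_k=\int_0^\pi|G|\,\nu(t/\ell)\cos\big(\psi+(K-k)t\big)dt+O(1/k)\ge c\ell.$$

So $|R|_0\ge c(k\ell)^{1-\eta}\ge ck^{1-4\eta}$, and $|\Pi_me_k|_0\ge|R|_0-1$. ∎

The last lemma concerns sampling, for general $r$. Let $p(x)$ be the vector of an orthonormal basis of $V_m$ under $f$. Put $p_i=p(x_i)$ and $\hat Q=n^{-1}\sum_ip_ip_i'$. Let $\check g_m$ be the least squares fit to the noiseless values $g_0(x_i)$. Matrix norms are operator norms. For $m\le2N$, Lemma 1(i) gives

$$1\le\|p(x)\|^2\le CN^r/\omega(\theta)\le CN^{2r},\qquad E\|p_i\|^4\le CN^{2r}(\log N)^r.\tag{11}$$

**Lemma 7** *Let the $x_i$ be i.i.d., let Assumptions 2 and 3 hold, and let $N^{2r}=O(n^{1-c})$. With probability tending to one, simultaneously for all $m\le2N$,*
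$$\|\hat Q-I\|\le1/2\qquad\text{and}\qquad|\check g_m-\Pi_mg_0|_0\le|R_m|_0/2.$$

**Proof of Lemma 7:**

Two inequalities are used. If independent centered symmetric $K\times K$ matrices $X_i$ satisfy $\|X_i\|\le b$ and $\|\sum EX_i^2\|\le v$, then
$$P\big(\|\textstyle\sum X_i\|\ge t\big)\le2K\exp\big(-t^2/(2v+2bt/3)\big)$$
(Tropp (2012)). The same bound with $K=1$ holds for scalar martingale differences bounded by $b$ whose conditional variances sum to at most $v$ (Freedman (1975)).

Fix $m$, and let $Q_k=I+n^{-1}\sum_{i\le k}(p_ip_i'-I)$. By (11),

$$P\big(\max_{k\le n}\|Q_k-I\|>1/2\big)\le2nK\exp(-cn/N^{2r}).\tag{12}$$

The case $R_m=0$ is now immediate, so by scaling assume $|R_m|_0=1$. Define $b_k$ by $Q_kb_k=n^{-1}\sum_{i\le k}p_iR_m(x_i)$. Then $b_0=0$ and $p'b_n=\check g_m-\Pi_mg_0$.

Let $\tau$ be the first $k$ at which $\|Q_k-I\|>1/2$ or $|p'b_k|_0>1/2$, with $\tau=\infty$ if there is none. For large $n$ and $k\le\tau$, we have $\|Q_k^{-1}\|\le3$ and
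$$Q_k(b_k-b_{k-1})=\xi_k/n,\qquad \xi_k=p_k\big(R_m(x_k)-p_k'b_{k-1}\big)+b_{k-1}.$$
Given the past, $\xi_k$ has mean zero and covariance at most $(9/4)I$. Also $\|\xi_k\|\le2\|p_k\|$.

Fix $x$ and put $w=Q_{k-1}^{-1}p(x)$. The resolvent identity gives
$$d_k:=p(x)'(b_k-b_{k-1})=n^{-1}w'\xi_k-n^{-2}w'(p_kp_k'-I)Q_k^{-1}\xi_k.$$
The second term is at most $6n^{-2}(|w'p_k|\|p_k\|^2+\|w\|\|p_k\|)$ in absolute value. Write $E_{k-1}$ for expectation given the past. By (11) and Cauchy–Schwarz, for $k\le\tau$,

$$|d_k|\le CN^{2r}/n,\qquad E_{k-1}d_k^2\le CN^{2r}/n^2,\qquad|E_{k-1}d_k|\le CN^{2r}(\log N)^{r/2}/n^2.$$

The conditional means therefore sum to $o(1)$, and Freedman's inequality gives
$$P\big(|p(x)'b_{\min(\tau,n)}|>1/4\big)\le2\exp(-cn/N^{2r}).$$

By Bernstein's inequality for derivatives in $\theta$, there is a grid of $O(N^r)$ points with $|q|_0\le2\max_{\rm grid}|q|$ for all $q\in V_{2N}$. Together with (12), this shows that $P(\tau\le n)$ decays faster than any power of $n$. Summing over $m\le 2N$ completes the proof. ∎

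**Proof of Theorem 1:**

Assume $|e|_0\le1$. Let $D(\tau,\theta)^2=\sum_j|e^{i\tau_j}-e^{i\theta_j}|^2$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $\chi_h=\chi(D/h)$. The scale $h$ runs over integer powers of two up to a fixed power $h_0\ge2\sqrt r$, for which $\chi_{h_0}=1$.

Put $\delta(\theta)=\min_j|\sin\theta_j|+1/N$, and let $\ell=\ell(\theta)$ be the power of two with $\ell\le\min(N^{-1/2},\delta(\theta))<2\ell$. As functions of $\tau$,

$$1=\chi_\ell+\sum_{\ell<h\le h_0}\sum_{j=1}^r(e^{i\tau_j}-e^{i\theta_j})v_{h,j}(\tau,\theta),\qquad v_{h,j}=(\chi_h-\chi_{h/2})\frac{e^{-i\tau_j}-e^{-i\theta_j}}{D^2}.\tag{13}$$

Since $\ell\le\delta(\theta)$, the support of $\chi_\ell$ has $\mu$-measure at most $C\ell^r\omega(\theta)$. By Lemma 1(i),

$$|S_m(e\chi_\ell)(\theta)|\le C(N\ell)^{r/2}\le CN^{r/4}.\tag{14}$$

For each $h$, partition the torus into congruent cubes $B$ with side comparable to $h$. Let $B^*$ be the set of points within $D$-distance $2h$ of $B$, and put
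$$c_m(B)=\max_j\sup_{\theta\in B}\|\Delta_m(e\,v_{h,j}(\cdot,\theta))\|_\mu.$$

For a smooth function $F$ with values in a Hilbert space, the fundamental theorem of calculus in each coordinate gives
$$\sup_B\|F\|^2\le C\sum_{\lambda\in\{0,1\}^r}h^{2|\lambda|-r}\int_B\|\partial^\lambda F\|^2d\theta.$$
For $\theta\in B$ we have $|\partial_\theta^\lambda v_{h,j}|\le Ch^{-1-|\lambda|}1_{B^*}(\tau)$. Bessel's inequality, in the form $\sum_m\|\Delta_mu\|_\mu^2\le2\|u\|_\mu^2$, now yields

$$\operatorname{Av}c_m(B)^2\le CN^{-1}h^{-2}\mu(B^*).\tag{15}$$

By Lemma 2, scale $h$ in (13) contributes at most $2r\,a_m(\theta)c_m(B)$ to $|S_me(\theta)|$, where $B$ is the cube containing $\theta$. Call $B$ a boundary cube if $\inf_B\delta\le h$, and an interior cube otherwise.

*Boundary cubes.* The sets $B^*$ have bounded overlap and lie in $\{\min_j|\sin\tau_j|\le Ch\}$. Hence $\sum_B\mu(B^*)\le Ch^2$. By Cauchy–Schwarz, Lemma 1(ii) and (15),
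$$\operatorname{Av}\max_B\sup_{\theta\in B}a_m(\theta)c_m(B)\le\big(\operatorname{Av}\sup a_m^2\big)^{1/2}\Big(\sum_B\operatorname{Av}c_m(B)^2\Big)^{1/2}\le CN^{r-1}(\log N)^{r/2}.$$
Since $\ell>1/(2N)$, only $O(\log N)$ scales occur.

*Interior cubes.* Here $\mu(B^*)\le Ch^r\inf_B\omega$, and there are $O(h^{-r})$ cubes. By Lemma 1(iii) and (15), the corresponding average is at most
$$(\operatorname{Av}\gamma_m^2)^{1/2}\Big(\sum_B\frac{N^r\operatorname{Av}c_m(B)^2}{\inf_B\omega}\Big)^{1/2}\le C(\operatorname{Av}\gamma_m^2)^{1/2}N^{(r-1)/2}h^{-1}.$$
If $\theta$ is in an interior cube and $h>\ell(\theta)$, then $\min(N^{-1/2},\delta(\theta))<h<\delta(\theta)$, so $h>N^{-1/2}$. The sum over these scales is $O(N^{1/4})$ for $r=1$ and $O(N^{r/2})$ for $r\ge2$.

Each of the three contributions is $O(\lambda_N)$, which proves (2). For the last assertion, apply (2) to $e=g_0-q$, where $q\in V_N$ is a best uniform approximation, and note that $R_m=e-\Pi_me$. ∎

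**Proof of Theorem 2:**

Fix a small $\eta\in(0,1/8)$. In this proof $N$ runs over the powers of two above a large $N_0$.

*The case $r=1$.* Put $a=1/4-\eta/2$, choose an integer $J$ with $2\eta(J-1)\ge s+1$, and let
$$\Gamma(z)=\prod_{j=1}^J(z+3j-1)^{-a}(z+3j)^{2a-1}(z+3j+1)^{-a}.$$
On the real line $\Gamma=Ae^{i\psi}$ with $A$ real, possibly negative. Here $\psi=-a\pi$ on each $(-3j,-3j+1)$, $\psi=a\pi$ on each $(-3j-1,-3j)$, and $\psi=0$ elsewhere. Also $\Gamma>0$ on $(0,\infty)$, and $\Gamma(z)=O(|z|^{-J})$ at infinity.

For each $N$ put $\ell=N^{-1/2-2\eta}$ and $d=N^{-1/2}$, and consider the frequencies $k=N+j\lfloor N^{1/2+\eta}\rfloor<2N$, $j\ge0$. There are at most $3N^{1/2-\eta}$ of them. Give each pair $(N,k)$ its own arc $|\theta-\theta_0|<d$ inside $[\pi/3,2\pi/3]$. The arcs can be chosen disjoint, because their total length is at most $6\sum_NN^{-\eta}$.

With $t=\theta-\theta_0$, evaluate $A$ and $\psi$ at $\tan(t/2)/\ell$, and define on this arc
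$$f(\cos\theta)=W_\psi(kt),\qquad g_0(\cos\theta)=N^{-s}\nu(t/\ell)\cos kt.$$
At all other points of $[-1,1]$ let $f=1$ and $g_0=0$. Assumption 2 holds by Lemma 3. Assumption 3 holds because the pieces of $g_0$ are smooth, have disjoint supports, and have $j$th derivatives bounded by $C_jN^{j-s}$.

Within an arc, $f=1$ outside the core $I=\{|t|\le(6J+2)\ell\}$. Fix one core. The other cores belonging to a given $N$ are at distance at least $cN^{-1/2}$ from it and from each other. They contribute $O(N^{-2\eta}\log N)$ to the sum defining $\sigma$ in Lemma 5. That lemma therefore applies if $N_0$ is large.

Given a large $K=m+1$, choose $(N,k)$ with $N\le K<2N$ and $0\le K-k\le N^{1/2+\eta}$. Apply Lemma 4 at the corresponding $\theta_0$, with $g=g_0$, $y_0=0$ and $U=AH_\psi(y,0)$.

On the arc, $\tilde fq_--q_+=AH_\psi(kt,(K-k)t)$. Hence $|Z|\le CN^{-\eta}|G|$ on $I$, and $Z=0$ on the rest of the arc. Off the arc, $|Z|\le C|G|$ and
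$$\int_{|t|\ge d}|G|\le C\ell(\ell/d)^{J-1}\le C\ell N^{-s-1}.$$

At distance $v\le\ell$ from the nearest of the $3J$ singular points, $|G|\le C(v/\ell)^{2a-1}$ and $|G'|\le C\ell^{-1}(v/\ell)^{2a-2}$. Elsewhere the variation of $G$ is $O(1)$, and $\psi$ is constant between singular points. So $\Omega\le C\ell(N\ell)^{-2a}$.

The integral of $|G|$ over the points within $1/N$ of a singular point is also at most $C\ell(N\ell)^{-2a}$. The integral of $|G|^2$ over the rest of $I$ is at most $C\ell(N\ell)^{2\eta}$. By Cauchy–Schwarz and Lemma 5,
$$\int|ZR_m|\le C\ell(N\ell)^{-2a}|R_m|_0+C\ell N^{-\eta}(N\ell)^\eta N^{-s}\log N,$$
and the second term is $o(\ell N^{-s})$.

The last term of (9) is $o(\ell N^{-s})$ as well. Indeed, $u$ is supported in $I$, the packet on this arc satisfies (10), and all other packets and reflected copies are at distance at least $d/2$ from $I$, where $\Phi_k$ is smaller than any power of $1/N$.

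Finally, since $(K-k)\ell\to0$,
$$\int q_+g_0=N^{-s}\int G\,\nu(t/\ell)\cos Kt\cos kt\,dt+O(\ell N^{-s-1})\ge c\ell N^{-s}.$$

Thus (9) gives
$$|R_m|_0\ge cN^{-s}(N\ell)^{2a}=cN^{-s+(1/2-2\eta)(1/2-\eta)},$$
which implies (3) for small $\eta$.

*The case $r\ge2$.* Put $s'=s(1+3\eta)$ and $d=N^{\eta/2-1}$, and use the frequencies $k=N+j\lfloor N^\eta\rfloor<2N$. Give each pair $(N,k)$ its own slab $|x_r-\xi|<d$ inside $|x_r|\le1/2$. The total width is at most $6\sum_NN^{-\eta/2}$, so the slabs can be disjoint. With $f_k,e_k$ from Lemma 6 and $\chi$ as above, define on the slab
$$f=F_k:=\prod_{j<r}f_k(x_j),\qquad g_0=N^{-s'}\chi(2|x_r-\xi|/d)\prod_{j<r}e_k(x_j).$$
Elsewhere let $f=1$ and $g_0=0$. Derivatives of order $j$ of a piece of $g_0$ are $O(N^{(j-s)(1+3\eta)})$, so Assumptions 2 and 3 hold as before.

Given a large $m$, choose $(N,k)$ with $k\le m+1\le k+k^\eta$. Let $x^*$ be a point where the one-dimensional projection of $e_k$ in Lemma 6 has maximal modulus, and let $\Lambda$ be its value there. Let $L$ be the polynomial of degree at most $m$ that represents evaluation at $x^*$ under the weight $f_k$. Then $\int Le_kf_k=\Lambda$, and $\int|L|\le CN$ by Lemma 1(i).

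There is a polynomial $b\ge0$ on $[-1,1]$, of degree at most $m$ and with integral one, whose mass outside $|x_r-\xi|\le d/2$ is $O(N^{-s'-r})$. To obtain it, take the $J$th power of the Fejér kernel of degree $\lfloor m/J\rfloor$, center it at $\arccos\xi$, symmetrize, and normalize. The outside mass is $O((Nd)^{1-2J})$, so a large fixed $J$ suffices.

The polynomial $q=b(x_r)\prod_{j<r}L(x_j)$ is in $V_m$, so $\int qfR_m=0$. Writing $\delta=N^{-s'-1}$, we have
$$\int qF_kR_m=O(\delta|R_m|_0),\qquad\int qF_kg_0=N^{-s'}\Lambda^{r-1}+O(\delta),$$
$$\Big|\int qF_k\Pi_mg_0\Big|=\Big|\int b(x_r)\Pi_mg_0(x^*,\dots,x^*,x_r)\,dx_r\Big|\le|R_m|_0+N^{-s'}+O(\delta).$$

Since $|\Lambda|\ge cN^{1-4\eta}$, it follows that $|R_m|_0\ge cN^{(r-1)(1-4\eta)-s'}$. This implies (3) for small $\eta$. ∎

**Proof of Theorem 3:**

The event of Lemma 7 depends only on the regressors. On that event, $|\check g_m-g_0|_0\le\frac32|R_m|_0$, and $\hat g_m(x)-\check g_m(x)$ has conditional mean zero and conditional variance at most $C\|p(x)\|^2/n$. By (7) and (11),
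$$E\big(|\hat g_m-\check g_m|_0^2\,\big|\,x_1,\dots,x_n\big)\le CN^{2r}(\log N)^r/n.$$

Theorem 1 and Markov's inequality show that $\operatorname{Av}|\hat g_m-g_0|_0$ obeys the bound in (5). Markov's inequality then also covers the randomly drawn degree. For the selected degree,
$$|\hat g_{\hat m}-g_0|_0\le\operatorname{Av}|\hat g_m-\bar g|_0+|\bar g-g_0|_0\le3\operatorname{Av}|\hat g_m-g_0|_0.$$
If $s>\kappa$, the stated choice of $N$ satisfies the growth condition, and substitution gives the exponent $\rho$. ∎

**Proof of Theorem 4:**

Take $f$ and $g_0$ from Theorem 2, with a small $\eta$ in place of $\epsilon$. As $g_0$ is not a polynomial, $|R_m|_0\ge c(m+1)^{\kappa-s-\eta}$ for all $m\ge0$. Let $N=\lfloor n^{1/(2(s+r-\kappa+2\eta))}\rfloor$, so that
$$t_n:=N^rn^{-1/2}\asymp N^{\kappa-s-2\eta}.$$
Condition on regressors in the event of Lemma 7. Almost surely, all the fits with $K\le n$ are unique.

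First let $m\le N$. At a point where $|R_m|$ is maximal, $|\check g_m-g_0|\ge cN^{\kappa-s-\eta}$, while $\hat g_m-\check g_m$ is centered normal with variance at most $Ct_n^2$. The largest of these $N+1$ normal variables in modulus is $O_P(t_n(\log n)^{1/2})$. So $\min_{m\le N}|\hat g_m-g_0|_0\ge t_n$ with probability tending to one.

For $m>N$, fix an integer $J>2/\eta$ and let $x^j=(1-j/N^2,1,\dots,1)$ for $0\le j<J$. Put $k=\lfloor N/(2J+2)\rfloor$ and
$$b(\cos\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^{2J+2}.$$
Then $b(1-j/N^2)\ge c$. Given $a\in\mathbb R^J$, choose the polynomial $w$ of degree less than $J$ for which
$$q(x)=w\big(N^2(1-x_1)\big)\prod_{l=1}^rb(x_l)$$
satisfies $q(x^j)=a_j$; here $x_l$ is the $l$th coordinate. For large $N$ we have $q\in V_N$ and $|q|\le C\|a\|\prod_l(1+N|\theta_l|)^{-4}$. Hence $\int q^2f\le C\|a\|^2N^{-2r}$. By Lemma 7, the sum of $q^2$ over the sample is at most $C\|a\|^2/t_n^2$.

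The conditional variance of $\sum_ja_j\hat g_m(x^j)$ equals
$$\sup_{0\ne v\in V_m}\frac{\big(\sum_ja_jv(x^j)\big)^2}{\sum_{i\le n}v(x_i)^2}\ge c\|a\|^2t_n^2,$$
where the inequality follows by taking $v=q$. So the normal vector $(\hat g_m(x^j))_{j<J}$ has conditional density at most $Ct_n^{-J}$, and
$$P\big(|\hat g_m-g_0|_0\le n^{-\eta}t_n\,\big|\,x_1,\dots,x_n\big)\le Cn^{-\eta J}\le Cn^{-2}.$$

There are at most $n$ degrees. Thus the minimum in (6) is at least $n^{-\eta}t_n$ with probability tending to one. For small $\eta$ and large $n$, this exceeds $n^{-\rho-\epsilon}$. ∎

## References

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato, 2015, Some new asymptotic theory for least squares series: pointwise and uniform results, Journal of Econometrics 186, 345-366.

Chen, X. and T.M. Christensen, 2015, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, Journal of Econometrics 188, 447-465.

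de Jong, R.M., 2002, A note on "Convergence rates and asymptotic normality for series estimators": uniform convergence rates, Journal of Econometrics 111, 1-9.

Denisov, S., 2016, The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$, arXiv:1611.00267.

Freedman, D.A., 1975, On tail probabilities for martingales, Annals of Probability 3, 100-118.

Freud, G., 1952, Über die starke (C,1)-Summierbarkeit von orthogonalen Polynomreihen, Acta Mathematica Academiae Scientiarum Hungaricae 3, 83-88.

Huang, J.Z., 2003, Local asymptotics for polynomial spline regression, Annals of Statistics 31, 1600-1635.

Maran, D. and C. Szepesvári, 2026, Beyond least squares: uniform approximation and the hidden cost of misspecification, arXiv:2612.22499.

Newey, W.K., 1997, Convergence rates and asymptotic normality for series estimators, Journal of Econometrics 79, 147-168.

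Peng, J., 2026, Sup-norm convergence rates of nonparametric least squares estimators via local perturbations, arXiv:2612.09358.

Rakhmanov, E.A., 1979, On Steklov's conjecture in the theory of orthogonal polynomials, Matematicheskii Sbornik 108, 581-608.

Simon, B., 2005. Orthogonal Polynomials on the Unit Circle, Part 1 (American Mathematical Society, Providence).

Stone, C.J., 1982, Optimal global rates of convergence for nonparametric regression, Annals of Statistics 10, 1040-1053.

Szegő, G., 1975. Orthogonal Polynomials, 4th edition (American Mathematical Society, Providence).

Tropp, J.A., 2012, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12, 389-434.
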